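\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\Win}{\mathsf{W}}
\newcommand{\Lose}{\mathsf{L}}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\Test}{Test}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\mainmatter
\title{Learning Multi-Agent Action Models:\\ Bounded Modal Depth Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Multi-Agent Action Models}
\institute{}
\maketitle

\begin{abstract}
Bolander and Gierasimczuk showed that single-agent, fully observable, propositional action models are identifiable in the limit, and that the deterministic ones are finitely identifiable. We prove both statements for S5 action models with any number of agents, arbitrary partial observability, and epistemic pre- and postconditions. The learner needs a bound on the modal depth, but none on the number of events. With two or more agents, both statements fail if the depth is unbounded. The positive results come from a test theorem: each action is determined, among all actions obeying the depth bound, by its outcomes on one computable finite model over the same atoms. The size of this model is a tower of exponentials whose height is linear in the number of events, and we show that finite identification can require that much evidence. We also treat learners who see only one agent's view.
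\end{abstract}

An action model of dynamic epistemic logic (DEL) describes what an action does to the facts and what each agent notices of it \cite{BMS,DK}. Bolander and Gierasimczuk \cite{BG15} asked whether such a model can be inferred by watching the action being executed. They proved that deterministic actions can be learned conclusively (finite identifiability) and that arbitrary actions can be learned by convergence (identifiability in the limit). These theorems assume one agent, full observability and propositional preconditions. Removing the assumptions was left as further work. The sequel \cite{BG18} studies deterministic actions in more detail, and \cite{BGO} treats a single agent in a partially observable domain, naming the multi-agent case as the goal of this line of research.

In this paper we remove all three assumptions. With one agent there are only finitely many states up to bisimilarity, so a learner can wait until it has seen the action in each of them. With two agents there are infinitely many states, and infinitely many inequivalent deterministic actions, even without preconditions. After any finite number of observations, the learner faces rival hypotheses that have far more events than there are worlds in the data. We show that suitable observations nevertheless exclude all of these rivals. For two or more agents the resulting classification is as follows.
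\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|l|l}
 & modal depth at most $d$ & unbounded modal depth\\ \hline
deterministic & finitely identifiable & only in the limit\\
arbitrary & only in the limit & not even in the limit
\end{tabular}
\end{center}

Section~\ref{sec:prelim} introduces action models and a normal form for them. Section~\ref{sec:learning} states the test theorem and derives the classification. Section~\ref{sec:test} proves the test theorem, and Section~\ref{sec:size} gives the lower bound. In Section~\ref{sec:internal} the learner is one of the agents. We close with related work and open questions.

\section{Languages, actions and types}\label{sec:prelim}

Fix a finite non-empty set $P$ of atoms and agents $1,\dots,n$. Formulas are built from $P$ with $\neg$, $\wedge$ and $K_1,\dots,K_n$. The \emph{depth} of a formula is its nesting depth of knowledge operators.

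\begin{definition}[Models and states]
A \emph{model} $\M$ consists of a finite set of worlds, an equivalence relation $\sim_a$ on it for each agent $a$, and a valuation $V(w)\subseteq P$ for each world $w$. A \emph{state} is a pair $(\M,w)$ with $w$ a world of $\M$.
\end{definition}
The classes of $\sim_a$ are the \emph{$a$-cells}. Two worlds are \emph{neighbours} if they share a cell. Paths, distance and connectedness refer to this relation. We write $\bis$ for bisimilarity of states and omit the models when they are clear. If one world of a connected model is bisimilar to a world of $\M$, then each of its worlds is bisimilar to some world of $\M$.

\begin{definition}[Actions and product update]
An \emph{action} $\A$ consists of a finite set $E$ of events, an equivalence relation $\sim_a$ on $E$ for each agent, a set $E_0\subseteq E$ of \emph{designated} events, and formulas $pre(e)$ and $post(e)(p)$ for $e\in E$, $p\in P$. Its \emph{depth} is the largest depth of these formulas.

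The model $\M\otimes\A$ has the worlds $(w,e)$ with $w\models pre(e)$. Its relations are defined coordinatewise, and $p$ holds at $(w,e)$ iff $w\models post(e)(p)$. The set $\out_\A(\M,w)$ of \emph{outcomes} consists of the states $(\M\otimes\A,(w,e))$ with $e\in E_0$, taken up to bisimilarity.
\end{definition}
Two actions are \emph{equivalent}, $\A\equiv\B$, if they have the same outcomes in every state. An action is \emph{deterministic} if it has exactly one outcome in every state. This covers the universally applicable actions with mutually inconsistent preconditions studied in \cite{BG15}, where all events count as designated. We place no restriction on the preconditions of undesignated events.

\begin{example}
Take events $e_0\sim_1e_1\sim_2e_2\sim_1\cdots e_l$, all with precondition $\top$, and designate $e_0$. Let $e_l$ flip $p$, and let the other events change nothing. These actions are deterministic and have depth $0$. They are pairwise inequivalent, since from a one-world state they produce a state in which the nearest flipped valuation is at distance $l$.
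\end{example}

\subsubsection{Types}
The \emph{$k$-type} of a world is defined by $\tp_0(w)=V(w)$ and
\[
\tp_{k+1}(w)=(V(w),t_1,\dots,t_n),\qquad t_a=\{\tp_k(w')\mid w'\sim_a w\}.
\]
We write $w\bis_k w'$ if the $k$-types agree, and use the following standard facts (see \cite{BRV,HM}). A $k$-type $t$ determines a $j$-type $t|_j$ for each $j\le k$. It is defined by a formula of depth at most $k$, and it decides all such formulas. The $k$-types that occur in models form a computable finite set. Two states are bisimilar iff they are $\bis_k$-related for all $k$. Within a model of at most $m$ worlds, $\bis_{m-1}$ coincides with $\bis$, because a partition can be properly refined at most $m-1$ times.

Let $U_k$ be the model whose worlds are the $k$-types that occur, with their own valuations, where $t\sim_a t'$ iff $t_a=t'_a$. In $U_0$ all relations are total. For every model $\M$, the map $\tp_k:\M\to U_k$ preserves each $\sim_a$.

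\begin{lemma}\label{lem:merge}
Each world $t$ of $U_k$ has $k$-type $t$. In any model, merging $a$-cells that $\tp_k$ sends into the same $a$-cell of $U_k$ leaves all $k$-types unchanged.
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Suppose that $\theta$ is a valuation-preserving map from a model to $U_k$ with $\{\theta(w')|_{k-1}\mid w'\sim_a w\}=\theta(w)_a$ for all $w$ and $a$. Induction on $j\le k$ gives $\tp_j(w)=\theta(w)|_j$, so $\theta=\tp_k$.

The identity on $U_k$ is such a map. Indeed, if $t'\sim_a t$, then $t'|_{k-1}\in t'_a=t_a$ by reflexivity. The reverse inclusion follows by taking the $k$-types in the $a$-cell of a state of type $t$. For the second claim, the old type map is such a map on the new model, since the merged cells realise the same $(k-1)$-types. \qed
\end{proof}

\subsubsection{Typed actions}
Given a depth bound $d$, we put $U=U_d$ and $\tau=\tp_d$, and \emph{type} means $d$-type. An action is \emph{typed} if there are maps $\tau:E\to U$ and $\lambda:E\to\mathcal P(P)$ such that $\tau$ preserves each $\sim_a$, the precondition of $e$ defines the type $\tau(e)$, and the postcondition of $e$ sets the valuation to $\lambda(e)$. This is a variant of the canonical action models of \cite{SE}.

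\begin{lemma}\label{lem:typed}
From an action of depth at most $d$ with event set $E$ one can compute an equivalent typed action with at most $|U||E|$ events.
\end{lemma}
\begin{proof}
Take the worlds $(u,e)$ of $U\otimes\A$ as events, with their relations. Let $\tau(u,e)=u$, let $\lambda$ be their valuation, and designate $(u,e)$ if $e\in E_0$. For every model, $(w,e)\mapsto(w,(\tau(w),e))$ is an isomorphism between the two products. \qed
\end{proof}
We also regard a typed action $\A$ as a model with valuation $\lambda$. As such it is isomorphic to $U\otimes\A$. Its connected components will simply be called \emph{components}. The model $\M\otimes\A$ is the disjoint union of the models $\M\otimes C$ over the components $C$.

A partial map $f$ between models is \emph{exact at $x$} if it is defined on all neighbours of $x$ and, for each $a$, maps the $a$-cell of $x$ onto the $a$-cell of $f(x)$.

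\begin{lemma}\label{lem:local}
\begin{enumerate}
\item If $f$ preserves types, is defined at $x$, and is exact at all worlds at distance less than $k$ from $x$, then $x\bis_{d+k}f(x)$.
\item If $x\bis_{d+k}y$ and $e$ is an event of a typed action with $\tau(e)=\tau(x)$, then $(x,e)\bis_k(y,e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are clear for $k=0$, and we use induction. For the first, every neighbour $x'$ of $x$ satisfies $x'\bis_{d+k-1}f(x')$, and exactness at $x$ finishes the step. For the second, let $(x',e')\sim_a(x,e)$. Choose $y'\sim_a y$ with $y'\bis_{d+k-1}x'$. Then $(y',e')\sim_a(y,e)$ and $(x',e')\bis_{k-1}(y',e')$. The other direction is symmetric. \qed
\end{proof}

\section{Learning multi-agent action models}\label{sec:learning}

We use the learning criteria of \cite{BG15}, with epistemic states in place of propositional ones. Propositional states would not suffice: on one-world models, showing the value of $p$ to an agent has the same effect as doing nothing.

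\begin{definition}[Streams and identifiability]
An \emph{observation} is a pair of states, each taken up to bisimilarity. Let $\Obs(\A)=\{(s,s')\mid s'\in\out_\A(s)\}$. A \emph{stream for $\A$} is an infinite sequence whose set of members is $\Obs(\A)$. A \emph{learner} is a computable function from finite sequences of observations to actions or the symbol $\uparrow$.

A class of actions is \emph{finitely identifiable} if some learner, on every stream for any member $\A$, outputs an action exactly once, and that action is equivalent to $\A$. It is \emph{identifiable in the limit} if some learner, on every such stream, outputs actions equivalent to $\A$ from some point on.
\end{definition}
Bisimilarity of finite states is decidable, and hence so is membership in $\Obs(\A)$. Put $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. The following is our main technical result.

\begin{theorem}[Test theorem]\label{thm:test}
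Given $d$ and an action $\A$ of depth at most $d$, one can compute a model $\Test(\A)$ over $P$ with the following property. Every action of depth at most $d$ that has the same outcomes as $\A$ at each world of $\Test(\A)$ is equivalent to $\A$. For fixed $n$, $P$ and $d$, the model has at most $\tow(O(|E|+1))$ worlds.
\end{theorem}
The proof occupies Section~\ref{sec:test}. The theorem supplies tell-tale sets in the sense of \cite{Ang,LZ,Muk}, from which learners are obtained in the usual way. Let $\A_0,\A_1,\dots$ effectively list the actions of depth at most $d$. Let $D_i$ be the finite set of observations of $\A_i$ that start at a world of $\Test(\A_i)$.

\begin{theorem}\label{thm:finite}
For all $n$, $P$ and $d$, the deterministic actions of depth at most $d$ are finitely identifiable.
\end{theorem}
\begin{proof}
After $t$ observations, look for an $i\le t$ such that $\A_i$ has an outcome at each world of $\Test(\A_i)$ and all of $D_i$ has been observed. Output $\A_i$ the first time this search succeeds. It eventually does, since the target $\B$ is on the list. At each world of $\Test(\A_i)$, the outcomes of $\A_i$ then form a non-empty subset of the one-element set of outcomes of $\B$. So $\A_i\equiv\B$ by Theorem~\ref{thm:test}. \qed
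\end{proof}

\begin{theorem}\label{thm:limit}
For all $n$, $P$ and $d$, the actions of depth at most $d$ are identifiable in the limit, but not finitely identifiable.
\end{theorem}
\begin{proof}
If $S$ is the set of the first $t$ observations, output the first $\A_i$ with $i\le t$ and $D_i\subseteq S\subseteq\Obs(\A_i)$, or $\uparrow$ if there is none. The first $\A_i$ equivalent to the target $\B$ qualifies from some point on. If an earlier $\A_j$ qualified infinitely often, then $D_j\subseteq\Obs(\B)\subseteq\Obs(\A_j)$. The two actions would agree on $\Test(\A_j)$ and so be equivalent, a contradiction.

The negative part is the coin argument of \cite{BG15}. Each finite initial part of a stream for the action that makes $p$ false extends to a stream for the public coin toss on $p$. \qed
\end{proof}

For $n=1$ there are finitely many states up to bisimilarity. Their disjoint union is a test for actions of all depths, so the three theorems hold without a depth bound. With more agents the bound cannot be dropped.

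\begin{theorem}\label{thm:unbounded}
Let $n\ge2$. The class of all deterministic actions is identifiable in the limit, but not finitely identifiable. The class of all actions is not identifiable in the limit.
\end{theorem}
\begin{proof}
For the positive claim, list all actions and output the first $\A$ such that $\out_\A(s)=\{s'\}$ for each observed pair $(s,s')$, searching only the first $t$ actions at time $t$. Each inequivalent action is eventually rejected, and the target never is.

There are infinitely many states up to bisimilarity. So, given finitely many models, we can choose a state bisimilar to none of their worlds. A conjunction of distinguishing formulas then gives a satisfiable formula $\varphi$ that is false throughout these models.

Suppose that a learner commits to an answer on a stream for the action that does nothing. Choose such a $\varphi$ for the models seen so far. The one-event action with precondition $\top$ that replaces $p$ by $p\leftrightarrow\neg\varphi$ fits the data, is deterministic, and is not equivalent to doing nothing. The learner fails on one of the two.

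Finally, let $\A$ have two unrelated designated events with precondition $\top$, one doing nothing and one flipping $p$. For satisfiable $\varphi$, obtain $\A_\varphi$ by undesignating the flip and adding a designated copy of it with precondition $\neg\varphi$, which no agent distinguishes from the original. Then $\Obs(\A_\varphi)\subsetneq\Obs(\A)$, and each finite subset of $\Obs(\A)$ lies in some $\Obs(\A_\varphi)$. We diagonalise as in \cite{Gold} against a learner that identifies all $\A_\varphi$. In each round, append the next observation of $\A$, choose an $\A_\varphi$ that fits the sequence so far, and continue along a stream for $\A_\varphi$ until the learner outputs an equivalent of it. This produces a stream for $\A$ on which the learner is wrong infinitely often. \qed
\end{proof}

\section{Testing actions via update}\label{sec:test}

We now prove Theorem~\ref{thm:test} for $n\ge2$. By Lemma~\ref{lem:typed}, all actions in this section may be assumed typed. Fix $\A$, and let $m$ be its number of events, or $1$ if it has none.

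If fresh atoms were available, we could label each input world with its type and read the preconditions off the product. Here the action may overwrite every atom, so the labels must be carried by the shape of the model. We place worlds of all $(d+m+1)$-types at the bottom of a long ladder. A component either produces nothing new there, and is then determined by its behaviour on those worlds, or it produces something recognisable. In the second case, the distance from that feature reveals the height of a world, and we use heights to write labels.

\subsection{Anomalies}

A world of any model is \emph{ordinary} if it is $\bis_m$-related to an event of the model $\A$. Otherwise it is an \emph{anomaly}. A model without anomalies is \emph{plain}. Let $\delta(x)$ be the distance from $x$ to the nearest anomaly, or $\infty$ if none is reachable. Bisimilar worlds have the same value of $\delta$.

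\begin{lemma}\label{lem:plain}
If $x$ and $y$ are worlds of plain models and $x\bis_m y$, then $x\bis y$.
\end{lemma}
\begin{proof}
It suffices to show that $\bis_m$ is a bisimulation between any plain model and $\A$. Let $x\bis_m e$. Each $x'\sim_a x$ has an $e'\sim_a e$ with $x'\bis_{m-1}e'$, and conversely. For such a pair, choose an event $e''$ with $x'\bis_m e''$. Then $e'\bis_{m-1}e''$. Since $\A$ has at most $m$ events, $e'\bis e''$, and so $x'\bis_m e'$. \qed
\end{proof}

\subsection{The ladder}

Let $N=10m+2$. Put $I_j=\{1\}$ for even $j$ and $I_j=\{2,\dots,n\}$ for odd $j$.

\begin{definition}[Ladder]
The model $G$ has layers $0,\dots,N$. Layers $0,\dots,m+1$ are copies of $U_{d+m+1}$, and the others are copies of $U$. For $j<N$ and $a\in I_j$, each $a$-cell of layer $j$ is merged with an $a$-cell of layer $j+1$. That cell is its copy if $j\neq m+1$, and the cell containing its image under $\tau$ if $j=m+1$.
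\end{definition}
By Lemma~\ref{lem:merge}, every world keeps its type. The \emph{height} $\hgt(x)$ is the number of the layer of $x$, and a product world $(x,g)$ has the height of $x$. Since $I_j\cap I_{j+1}=\emptyset$, heights of neighbours differ by at most one. A path is \emph{ascending} if each step increases the height. We record three properties.
\begin{description}
\item[(G1)] Every $(d+m+1)$-type occurs in layer $0$. Indeed, the projection of layers $0,\dots,m+1$ to $U_{d+m+1}$ is exact at heights up to $m$, so Lemma~\ref{lem:local} applies.
\item[(G2)] If all events of $C$ are ordinary, then $G\otimes C$ has no anomaly above height $2m$. Indeed, $\tau:G\to U$ is exact from height $m+2$ on. For $\hgt(x)>2m$, Lemma~\ref{lem:local} gives $(x,g)\bis_m(\tau(x),g)\bis g$.
\item[(G3)] If $C$ is connected, so is $G\otimes C$. Indeed, each world of $G$ below the top has a higher neighbour of the same type. So from $(x,g)$ we can ascend, keeping $g$ fixed, to the top layer, which is a copy of $U\otimes C\cong C$.
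\end{description}

Until the end of this section, let $\B$ be a second typed action such that
\begin{itemize}
\item[$(*)$] for each component $C$ of $\B$ and each $X\in\{U,G\}$, some world of $X\otimes C$ is bisimilar to a world of $X\otimes\A$.
\end{itemize}
\emph{Component} now means component of $\A$ or of $\B$. By $(*)$ for $U$, all events of all components are ordinary, so (G2) applies to them.

A component $C$ is \emph{blind} if $G\otimes C$ is plain, and \emph{sighted} otherwise. For sighted $C$, let $h(C)\le2m$ be the greatest height of an anomaly in $G\otimes C$.

\begin{lemma}\label{lem:blind}
If $C$ is blind, then $\M\otimes C$ is plain for every $\M$. Moreover, $w\bis_{d+m}x$ implies $(w,g)\bis(x,g)$ for each $g\in C$ of type $\tau(w)$.
\end{lemma}
\begin{proof}
By (G1) and Lemma~\ref{lem:local}, each world of $\M\otimes C$ is $\bis_m$-related to a world of $G\otimes C$, and is therefore ordinary. The second claim follows from Lemmas~\ref{lem:local} and~\ref{lem:plain}. \qed
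\end{proof}

The next lemma is the step that makes the size of $\B$ irrelevant. It applies to every event of $\B$, even if the diameter of $\B$ is far larger than $N$.

\begin{lemma}\label{lem:calibrate}
If $C$ is sighted, every world in the top layer of $G\otimes C$ has $\delta=N-h(C)$.
\end{lemma}
\begin{proof}
Let $g_C$ be the event of some anomaly of height $h(C)$. We first claim that
\begin{equation}\label{eq:delta}
\delta(x,g)\ge\hgt(x)-h(C),\ \text{ with equality if }\hgt(x)\ge2m+1+2\dist(g,g_C).
\end{equation}
The inequality holds because a step changes the height by at most one. For $j\ge m+2$, write $[g,j]$ for the unique world of $G\otimes C$ with event $g$ and height $j$. From the chosen anomaly we can ascend to $[g_C,2m+1]$. If $g\sim_a g'$ and $j+2\le N$, we can ascend from $[g,j]$ to $[g',j+2]$, since $a$ belongs to $I_j$ or $I_{j+1}$. We can also ascend without changing the event. This proves (\ref{eq:delta}).

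Call a world a \emph{peak} if no neighbour has a larger value of $\delta$. Bisimilarity preserves peaks.

Let $C'$ be a sighted component of $\A$. Its diameter is less than $m$, so equality holds in (\ref{eq:delta}) from height $4m$ on. This proves the lemma for $C'$. A lower world reaches height $4m$ in at most $4m$ steps, so it has $\delta\le8m<N-h(C')$. Hence the maximum of $\delta$ on $G\otimes C'$ is $N-h(C')$, and every peak with $\delta>8m$ attains this maximum.

Now let $C$ be a sighted component of $\B$. By $(*)$ and (G3), there is a component $C'$ of $\A$ such that every world of $G\otimes C$ is bisimilar to a world of $G\otimes C'$. In particular, $C'$ is sighted. Equality holds in (\ref{eq:delta}) at $[g_C,N]$ and at all its neighbours. Thus $[g_C,N]$ is a peak with $\delta=N-h(C)>8m$. Its counterpart in $G\otimes C'$ is a peak with the same value, so $h(C)=h(C')$. For every $g\in C$ we obtain
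\[
N-h(C)\le\delta([g,N])\le N-h(C')=N-h(C),
\]
by (\ref{eq:delta}) and the bound on $\delta$ in $G\otimes C'$. \qed
\end{proof}

\subsection{The platform}

Let $b=|U|$, and fix a bijection $\#:U\to\{1,\dots,b\}$. The \emph{platform} is the model whose worlds are the triples $(u,i,j)$, with $u\in U$ and $1\le i\le b$, of the following two kinds:
\begin{itemize}
\item \emph{coding worlds}, where $1\le j\le b$ and $j-i\equiv\#u\pmod b$;
\item \emph{signposts}, where $j=b+i$.
\end{itemize}
The valuation of $(u,i,j)$ is that of $u$. For $a\ne2$, put $(u,i,j)\sim_a(u',i',j')$ iff $u\sim_a u'$ and $i=i'$. For $a=2$, require $u\sim_2u'$ and $j=j'$.

Any two coordinates of a coding world can be chosen freely and determine the third. In particular:
\begin{description}
\item[(P)] If $(u,i,j)$ is a coding world and $u'\sim_a u$, then its $a$-cell contains a coding world with first coordinate $u'$.
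\end{description}
Likewise, the $a$-cell of a signpost $(u,i,b+i)$ contains $(u',i,b+i)$. So the first projection is a bisimulation, and $(u,i,j)$ has type $u$.

\begin{definition}
The model $T$ is obtained from the disjoint union of the platform, copies $G_1,\dots,G_b$ of $G$, and copies $S_{j,l}$ of $U$ for $1\le l\le j\le2b$. The following pairs of cells are merged whenever they lie over the same cell of $U$:
\begin{enumerate}
\item a $1$-cell in the top layer of $G_i$ and a $1$-cell of the platform with second coordinate $i$;
\item a $2$-cell of the platform with third coordinate $j$ and a $2$-cell of $S_{j,1}$;
\item an $a$-cell of $S_{j,l}$ and an $a$-cell of $S_{j,l+1}$, where $a=1$ for odd $l$ and $a=2$ for even $l$.
\end{enumerate}
Worlds of $G_i$ keep their heights, the platform has height $N+1$, and $S_{j,l}$ has height $N+1+l$.
\end{definition}
Again every world keeps its type. Since $N$ is even, the $1$-cells of top-layer worlds of $G$ lie within that layer. Hence heights of neighbours in $T$ differ by at most one. No two distinct cells of the platform are merged. Each world above height $N$ has a lower neighbour of the same type.

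\begin{lemma}\label{lem:height}
If $C$ is sighted, then $\delta(x,g)=\hgt(x)-h(C)$ in $T\otimes C$ whenever $\hgt(x)\ge N$.
\end{lemma}
\begin{proof}
The map $\tau:T\to U$ is exact from height $m+2$ on. As in (G2), there is no anomaly above height $2m$. The identification of $G_i$ with $G$ is exact below height $N$, and $N>3m$. By Lemma~\ref{lem:local}, the anomalies over $G_i$ are therefore precisely the copies of those of $G\otimes C$. This gives $\delta(x,g)\ge\hgt(x)-h(C)$. For the converse, descend to height $N$ with $g$ fixed, and follow the path provided by Lemma~\ref{lem:calibrate}. \qed
\end{proof}

\begin{lemma}\label{lem:decode}
Let $C$ and $C'$ be sighted with $h(C)=h(C')$, and let $g\in C$, $e\in C'$. Suppose that $(x,g)\bis(y,e)$, where $x$ is a coding world of $T$ and $y$ is a world of $T$ with $\hgt(y)\ge N$. Then $y=x$. Moreover, $(w,g)\bis(w,e)$ for every world $w$ of type $\tau(x)$ in every model.
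\end{lemma}
\begin{proof}
By Lemma~\ref{lem:height}, bisimilar worlds of $T\otimes C$ and $T\otimes C'$ that both have height at least $N$ have the same height. Thus $y$ lies on the platform. All neighbours of a world above height $N$ have height at least $N$. So if two product worlds over the platform are bisimilar, every ascending path from one is matched by an ascending path from the other.

The longest ascending path from a product world over $(u,i,j)$ has length exactly $j$. It must run through $S_{j,1},S_{j,2},\dots$, and it can reach $S_{j,j}$ with type and event fixed. Hence bisimilar product worlds over the platform have the same third coordinate.

Write $x=(u,i,j)$. Then $y$ has third coordinate $j$. The world $((u,i,b+i),g)$ lies in the $1$-cell of $(x,g)$, so it is bisimilar to some $(y',e')\sim_1(y,e)$. Now $y'$ lies on the platform and has third coordinate $b+i$. So its second coordinate is $i$, and so is that of $y$. Therefore $y$ is the coding world with coordinates $i$ and $j$, namely $x$.

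Let $Z$ consist of the pairs $(g_1,e_1)\in C\times C'$ such that $(x_1,g_1)\bis(x_1,e_1)$ for some coding world $x_1$. It contains $(g,e)$, and related events agree on $\tau$ and $\lambda$. Take such a pair and let $g_2\sim_a g_1$. By (P), there is a coding world $x_2\sim_a x_1$ of type $\tau(g_2)$. The world $(x_2,g_2)$ is bisimilar to some $(y_2,e_2)\sim_a(x_1,e_1)$. Since $\hgt(y_2)\ge N$, the first claim gives $y_2=x_2$. So $e_2\sim_a e_1$ and $(g_2,e_2)\in Z$. The back condition is symmetric. Consequently, for every $\M$, the pairs $((w,g_1),(w,e_1))$ with $(g_1,e_1)\in Z$ form a bisimulation between $\M\otimes C$ and $\M\otimes C'$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:test}]
Let $\Test(\A)$ be the disjoint union of $U$, $G$ and $T$. It is computable. The number $c_k$ of $k$-types satisfies $c_{k+1}\le2^{|P|+nc_k}$, which together with Lemma~\ref{lem:typed} gives the size bound.

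Let $\B$ agree with $\A$ on this model. Delete the components of $\B$ that have no designated event, which changes no outcome. Since every type occurs in $U$ and in $G$, condition $(*)$ holds.

Let $g$ be a designated event of either action, let $C$ be its component, and let $(\M,w)$ be a state of type $\tau(g)$. We need a designated event $e$ of the other action with $(w,g)\bis(w,e)$.

Suppose that $C$ is blind. By (G1), choose $x$ in $G$ with $x\bis_{d+m+1}w$. Agreement at $x$ gives a designated event $e$ of the other action, in a component $C'$, with $(x,g)\bis(x,e)$. By (G3), every world of $G\otimes C'$ is bisimilar to a world of $G\otimes C$, so $C'$ is blind. Lemma~\ref{lem:blind} gives $(w,g)\bis(x,g)\bis(x,e)\bis(w,e)$.

Suppose that $C$ is sighted. Choose a coding world $x$ of $T$ of type $\tau(g)$. Agreement at $x$ gives a designated event $e$ of the other action, in a component $C'$, with $(x,g)\bis(x,e)$. As $\delta(x,e)=\delta(x,g)$ is finite, $C'$ is sighted by Lemma~\ref{lem:blind}. Lemma~\ref{lem:height} gives $h(C)=h(C')$, and Lemma~\ref{lem:decode} gives $(w,g)\bis(w,e)$. \qed
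\end{proof}

\section{The size of tell-tale sets}\label{sec:size}

The tower in Theorem~\ref{thm:test} cannot be avoided, even at depth $0$. In this section $n=2$ and $P=\{p,q\}$.

\begin{theorem}\label{thm:lower}
For each $r\ge1$ there is a deterministic action $\A_r$ of depth $0$ with $6r+2$ events and the following property. If the initial models in a set $D\subseteq\Obs(\A_r)$ have fewer than $\tow(r-1)$ worlds in total, then $D\subseteq\Obs(\B)$ for some deterministic action $\B\not\equiv\A_r$ of depth $0$.
\end{theorem}
Hence a learner that finitely identifies the deterministic actions of depth $0$ must see at least $\tow(r-1)$ worlds before it answers on a stream for $\A_r$.

\begin{proof}
We describe frames by multigraphs whose vertices have levels and whose edges join consecutive levels. Put $a(j)=1$ and $\pi_j=p$ for even $j$, and $a(j)=2$ and $\pi_j=\neg p$ for odd $j$. The edges are the worlds or events. The edges at a vertex of level $j$ form an $a(j)$-cell. Every event between levels $j$ and $j+1$ will make $\pi_j$ true. A \emph{link} is a pair of parallel events with the same precondition, one making $q$ true and the other making it false.

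\smallskip\noindent\emph{The action $\A_r$.}
Take vertices $\Lose_j$ for $0\le j\le r+1$ and $\Win_j$ for $1\le j\le r+1$, where $j$ is the level. Join any two vertices on consecutive levels by a link with precondition $\top$, unless both are $\Lose$-vertices. This gives $3r+1$ links. Designate one event $e_0$ between $\Win_r$ and $\Win_{r+1}$. The postconditions are constant, so $\A_r$ is also a model, and the outcome in every state is $(\A_r,e_0)$.

\smallskip\noindent\emph{The rivals.}
Let $H_0$ have one element, and let $H_{j+1}$ be the power set of $\mathcal P(P)\times H_j$. We regard these sets as disjoint. In a model $\M$, we define when $y\in H_j$ \emph{wins} at an $a(j)$-cell $c$; otherwise it \emph{loses}. The element of $H_0$ always loses. For $j\ge1$, $y$ wins at $c$ if there are $(\sigma,y')\in y$ and $w\in c$ such that $V(w)=\sigma$ and $y'$ loses at the $a(j-1)$-cell of $w$.

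For distinct $v,v'\in H_r$, obtain $\B=\B_{v,v'}$ by extending $\A_r$ as follows.
\begin{itemize}
\item For $j\le r+1$, add each $y\in H_j$ as a vertex of level $j$. Link it with precondition $\top$ to those of $\Win_{j-1}$ and $\Win_{j+1}$ that exist.
\item For each $(\sigma,y')\in y$, link $y$ to $y'$ with the precondition that the valuation is $\sigma$.
\item Add a vertex $z$ of level $r+1$, linked to $\Win_r$ with precondition $\top$. Join $z$ to $v$ by a single event making $q$ true, and to $v'$ by a single event making $q$ false, both with precondition $\top$.
\end{itemize}
Only $e_0$ is designated, so $\B$ is deterministic, and it has depth $0$.

A cell of $\M\otimes\B$ is given by a pair $(c,y)$, where $y$ is a vertex of some level $j$ and $c$ is an $a(j)$-cell of $\M$. Assign to it a vertex $\kappa(c,y)$ of $\A_r$. If $y$ belongs to $\A_r$, take $y$. If $y\in H_j$, take $\Win_j$ or $\Lose_j$ according as $y$ wins or loses at $c$. For $y=z$, take $\Win_{r+1}$ if $v$ loses at the $a(r)$-cell of some $w\in c$, and $\Lose_{r+1}$ otherwise.

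\smallskip\noindent\emph{Claim 1. If $v$ and $v'$ win at the same $a(r)$-cells of $\M$, then $\B$ and $\A_r$ agree at all worlds of $\M$.}

The two cells of a world $(w,e)$ are never both sent to $\Lose$-vertices. For the events between the sets $H_j$ this follows from the definition of winning, and for those from $z$ to $v$ and $v'$ it follows from the hypothesis. For the other events it is immediate. So we can map $(w,e)$ to the event of $\A_r$ that joins these two vertices and has the same value of $q$. This map preserves valuations, sends $(w,e_0)$ to $e_0$, and sends each cell $(c,y)$ into the cell at $\kappa(c,y)$. We show that it is onto that cell, and hence a bisimulation.

This is clear if $y$ belongs to $\A_r$. Otherwise, the links of $y$ with precondition $\top$ cover all links from $\kappa(c,y)$ to $\Win$-vertices. It remains to cover the links from $\kappa(c,y)=\Win_j$ to $\Lose_{j-1}$ and, if $j\le r$, to $\Lose_{j+1}$. For $y=z$, the two events leading to $v$ and $v'$ cover the link to $\Lose_r$, at a world where both lose.

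Let $y\in H_j$ win at $c$ through $(\sigma,y')$ and $w$, and let $c'$ be the other cell of $w$. The link to $y'$, taken at $w$, covers the link to $\Lose_{j-1}$. For $j\le r$, consider $y^+=\{(\sigma,y)\}\in H_{j+1}$. Since $y'$ loses at $c'$, the vertex $y$ wins at the $a(j)$-cell of every world of $c'$ with valuation $\sigma$. Hence $y^+$ loses at $c'$, and the link to $y^+$, taken at $w$, covers the link to $\Lose_{j+1}$. This proves Claim~1.

\smallskip\noindent\emph{Claim 2. There is $F_r\subseteq H_r$ with $|F_r|\ge\tow(r)$ such that $\B_{v,v'}\not\equiv\A_r$ for all distinct $v,v'\in F_r$.}

Let $F_0=H_0$. Put $Y_j=\{\sigma\subseteq P\mid\sigma\models\pi_j\}\times F_j$, and let $F_{j+1}$ consist of the subsets of $Y_j$ of size $|F_j|$. Then $|F_{j+1}|=\binom{2|F_j|}{|F_j|}\ge2^{|F_j|}$.

To each $y\in F_j$ we assign a tree $R(y)$ with root at level $j$. For $j=0$ it is a single vertex. For $y\in F_{j+1}$ and each $(\sigma,x)\in Y_j\setminus y$, join the root to a separate copy of $R(x)$ by an edge with valuation $\sigma$. Edges above a vertex of level $j$ satisfy $\pi_j$, whereas the valuations in an element of $F_j$ satisfy $\neg\pi_j$. So whether an element of $F_j$ wins at that vertex depends only on the subtree below it.

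By induction, $y'\in F_j$ loses at the root of $R(y)$ iff $y'=y$. Indeed, for $j\ge1$ the induction hypothesis says that $y'$ wins there iff $y'\not\subseteq y$, and $|y'|=|y|$.

Let $\M$ be $R(v)$ with one further edge $w$, satisfying $\pi_r$, from the root to a new vertex of level $r+1$. Then $v$ loses and $v'$ wins at the $a(r)$-cell of $w$. Define $\chi_0=\top$ and $\chi_{j+1}=K_{a(j+1)}(\pi_j\to\neg\chi_j)$. In a cell of $\M\otimes\B$ of level $j+1$, the literal $\pi_j$ selects the downward edges. By induction on $j\le r$, the formula $\chi_j$ thus holds in a cell $(c,y)$ of level $j$ iff $\kappa(c,y)=\Lose_j$.

It follows that the cell $(\{w\},z)$ contains a world satisfying $q\wedge\chi_r$ and none satisfying $\neg q\wedge\chi_r$. This cell is reachable from $(w,e_0)$ through $\Win_r$. The model $\A_r$ has no such cell, because the two events of a link satisfy the same formulas not containing $q$. So $(w,e_0)$ is not bisimilar to $(\A_r,e_0)$, which proves Claim~2.

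\smallskip
The initial models in $D$ have fewer than $\tow(r-1)$ cells for agent $a(r)$. There are therefore fewer than $\tow(r)$ patterns of winning and losing on these cells. Two distinct $v,v'\in F_r$ have the same pattern, and by the two claims $\B_{v,v'}$ is as required. \qed
\end{proof}

\section{Learning from an agent's perspective}\label{sec:internal}

So far the learner has been shown the actual world. As \cite{BG15} points out, an agent with limited observation cannot expect to learn what is hidden from her. She can, however, learn how the action changes her own information.

The \emph{view} of $(\M,w)$ is the set of bisimilarity classes of the worlds in the $1$-cell of $w$. An \emph{internal observation} of $\A$ is the pair of views of some $(s,s')\in\Obs(\A)$. Two actions are \emph{internally equivalent} if they have the same internal observations. An action is \emph{local} if its designated events form a union of $1$-cells, as in \cite{BA}.

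\begin{theorem}
From streams of internal observations, and up to internal equivalence, the local actions of depth at most $d$ are identifiable in the limit. Those in which each view is followed by exactly one view are finitely identifiable.
\end{theorem}
\begin{proof}
For a $1$-cell $c$, let $\out_\A(c)$ be the set of all outcomes at worlds of $c$. If $\A$ is local, this is the union of the views that can follow the view of $c$. Distinct views are disjoint, so this set and those views determine each other. The learners of Theorems~\ref{thm:finite} and~\ref{thm:limit}, run on a list of the local actions, therefore work once we show the following: if $\out_\A(c)=\out_\B(c)$ for the $1$-cells of $\Test(\A)$, then this holds for all $1$-cells.

This is trivial for $n=1$. For $n\ge2$ we follow the proof of Theorem~\ref{thm:test}. Condition $(*)$ holds as before. Choose $g$, $w$ and $x$ as there. The hypothesis now gives $(x,g)\bis(y,e)$, with $e$ designated and $y\sim_1x$. As before, the components $C$ and $C'$ of $g$ and $e$ are both blind or both sighted.

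In the blind case, $x\bis_{d+m+1}w$ provides $w'\sim_1w$ with $w'\bis_{d+m}y$. Lemma~\ref{lem:blind} gives $(w,g)\bis(w',e)$.

In the sighted case, the $1$-cell of $x$ contains only worlds of heights $N$ and $N+1$. By (P) it contains a coding world of type $\tau(y)$. So the maxima of $\delta$ on the $1$-cells of $(x,g)$ and $(y,e)$ are $N+1-h(C)$ and $N+1-h(C')$. These are equal by bisimilarity, and Lemma~\ref{lem:decode} gives $(w,g)\bis(w,e)$. \qed
\end{proof}

\section{Conclusions and related work}

The learnability theorems of \cite{BG15} hold for all S5 action models of bounded modal depth, although with two agents these classes are infinite. The depth bound is necessary, and the evidence needed for a conclusive answer is non-elementary in the worst case.

\subsubsection{Related work}
The learning problem and its two criteria for action models are due to Bolander and Gierasimczuk \cite{BG15,BG18}. The partially observable domains of \cite{BGO}, like those of Amir and Chang \cite{AC}, have finitely many propositional states. Those papers learn from traces of a hidden system, a task different from ours. The passage from tell-tale sets to learners goes back to Angluin \cite{Ang}, Lange and Zeugmann \cite{LZ} and Mukouchi \cite{Muk}.

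The closest precursor of Theorem~\ref{thm:test} is the work on action emulation by van Eijck, Ruan and Sadzik \cite{ERS}, continued in \cite{SE,Li}. It shows that two actions without postconditions are equivalent on arbitrary Kripke models iff they agree on a canonical model. That model is built from the preconditions of both actions, and each of its worlds is named by a fresh atom. Our normal form and the last paragraph of the proof of Lemma~\ref{lem:decode} follow this idea. In the learning problem no atom is fresh, since the unknown action may read and overwrite all of them. The ladder and the platform serve to replace those atoms. Ten Cate and Koudijs \cite{CK} study finite characterisations of modal formulas by examples. The failure of finite identifiability in Theorem~\ref{thm:unbounded} is the counterpart of their negative result for the full modal language.

\subsubsection{Further directions}
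Our proof uses the reflexivity and symmetry of the relations, and we do not know whether the test theorem holds for K or KD45. We have not treated preconditions with common knowledge. In view of Theorem~\ref{thm:lower}, it would also be useful to find natural classes of actions with small tests, and to determine what can be learned when only states reachable from a given initial state are observed.

\begin{thebibliography}{99}
\bibitem{AC} Amir, E., Chang, A.: Learning partially observable deterministic action models. Journal of Artificial Intelligence Research 33, 349--402 (2008)
\bibitem{Ang} Angluin, D.: Inductive inference of formal languages from positive data. Information and Control 45(2), 117--135 (1980)
\bibitem{BMS} Baltag, A., Moss, L.S., Solecki, S.: The logic of public announcements, common knowledge, and private suspicions. In: TARK 1998, pp. 43--56 (1998)
\bibitem{BRV} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
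\bibitem{BA} Bolander, T., Andersen, M.B.: Epistemic planning for single- and multi-agent systems. Journal of Applied Non-Classical Logics 21(1), 9--34 (2011)
\bibitem{BG15} Bolander, T., Gierasimczuk, N.: Learning actions models: Qualitative approach. In: LORI 2015, pp. 40--52. Springer (2015). arXiv:1507.04285
\bibitem{BG18} Bolander, T., Gierasimczuk, N.: Learning to act: Qualitative learning of deterministic action models. Journal of Logic and Computation 28(2), 337--365 (2018)
\bibitem{BGO} Bolander, T., Gierasimczuk, N., Occhipinti Liberman, A.: Learning to act and observe in partially observable domains. arXiv:2109.06076 (2021)
\bibitem{CK} ten Cate, B., Koudijs, R.: Characterising modal formulas with examples. arXiv:2304.06646 (2023)
\bibitem{DK} van Ditmarsch, H., Kooi, B.: Semantic results for ontic and epistemic change. In: LOFT 7, Texts in Logic and Games 3, pp. 87--117 (2008)
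\bibitem{ERS} van Eijck, J., Ruan, J., Sadzik, T.: Action emulation. Synthese 185, 131--151 (2012)
\bibitem{Gold} Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447--474 (1967)
\bibitem{HM} Halpern, J.Y., Moses, Y.: A guide to completeness and complexity for modal logics of knowledge and belief. Artificial Intelligence 54, 319--379 (1992)
\bibitem{LZ} Lange, S., Zeugmann, T.: Types of monotonic language learning and their characterization. In: COLT 1992, pp. 377--390 (1992)
\bibitem{Li} Li, J.: Determination of action model equivalence and simplification of action model. arXiv:2207.03669 (2022)
\bibitem{Muk} Mukouchi, Y.: Characterization of finite identification. In: AII 1992, pp. 260--267. Springer (1992)
\bibitem{SE} Sietsma, F., van Eijck, J.: Action emulation between canonical models. Journal of Philosophical Logic 42(6), 905--925 (2013)
\end{thebibliography}

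\end{document}
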